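# Federated Learning with Hierarchically Aggregated Gradients

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study deterministic federated optimization when the clients hold $N$ smooth, possibly non-convex component functions, and only the global loss is $\mu$-strongly convex. With condition number $\kappa$, the `FedTrack` algorithm halves the error using $O(N\kappa)$ component gradients. Acceleration gives $O(N\sqrt\kappa)$, which is optimal if one knows only a common smoothness constant. We characterize the complexity when one knows any metric that bounds the smoothness of the components and of their differences. Individual smoothness constants, as assumed for `FedTrack`, are a special case. Let $E(n)$ be the average distance from a component to the best $n$ representatives, and let $\Psi=\max_n(n+1)\sqrt{E(n)/\mu}$. Our algorithm, `FedLadder`, halves the error using $N^{o(1)}(N+\Psi)$ component gradients. When $\Psi\ge2N$, every deterministic algorithm needs $\Omega(\Psi)$ per halving. For quadratic components, and asymptotically for components that are twice differentiable at the minimizer, we reduce the gap to $O(\log^{3/2}N)$ while using an order-optimal number of communication rounds.**

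## I. Introduction

In federated learning (FL), a server and a group of clients minimize an average of local loss functions without pooling their data. Two resources limit the speed of training: (i) *communication rounds*; and (ii) *local computation*, since each local loss is usually a large finite sum. Mitra, Jaafar, Pappas and Hassani [1] addressed the second with `FedTrack`. For smooth components and strongly convex local losses, their main theorem shows that the error contracts by $1-1/(18\kappa)$ per round, deterministically and under arbitrary heterogeneity. Every round evaluates all $N$ components at least once.

**Related Work:** Cyclic incremental aggregated gradient methods also need $O(N\kappa)$ gradients to halve the error [2], [3]. Nesterov's method [4] needs $O(\sqrt\kappa)$ rounds and $O(N\sqrt\kappa)$ gradients, and `ProxSkip` [5] attains the same number of rounds in expectation through local steps. If the local Hessians are within $\delta$ of the global one, the sliding method of Kovalev et al. [6] needs $O(\sqrt{1+\delta/\mu})$ rounds, matching the lower bound of [7]. Woodworth and Srebro [8] showed that deterministic methods need $\Omega(N\sqrt\kappa)$ gradients in the worst case. Randomization lowers this, up to logarithms, to $N+\sqrt{N\kappa}$ for convex components [9] and to $N+N^{3/4}\sqrt\kappa$ for non-convex ones [10].

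Two lines of work use finer information. Sliding methods evaluate two parts of an objective at different frequencies [6], [11], [12], and have been nested over a fixed number of convex terms [13]. Other methods exploit proximity between data points. These are either randomized [14], [15], or train on a fixed weighted subset and reach only a neighborhood of the solution [16].

Our **motivation** is that the bound in [8] describes components that are equally steep and unrelated to one another. A data set may instead have a few steep components, or many that resemble each other, and this can occur at many scales at once. We ask for the best deterministic linear rate as a function of this structure.

**Contributions:** We describe the structure by a metric on the components, and show that a single quantity $\Psi$ governs the complexity. First, we develop `FedLadder`, which converges linearly to the exact minimizer with $N^{o(1)}(N+\Psi)$ gradients per halving. Neither the components nor the local losses need to be convex. Second, we give a variant that replaces $N^{o(1)}$ by $O(\log^{3/2}N)$ and uses $O(\sqrt{1+\delta/\mu})$ rounds per halving. This guarantee is global for quadratics, and otherwise holds after a finite transient if the components are twice differentiable at the minimizer. Third, we prove a lower bound of order $\Psi$ for every metric with $\Psi\ge 2N$. The savings over the bounds above can be polynomial in $N$, even under the assumptions of [1] alone. *The deterministic cost of a finite sum is thus determined, up to subpolynomial factors, by how well a few components can represent the rest.*

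## II. Problem Formulation

There are $m$ clients, and client $i$ holds components $f_{i,1},\dots,f_{i,m_i}:\mathbb R^d\to\mathbb R$. Let $\mathcal I$ be the set of all $N=\sum_i m_i$ pairs $a=(i,j)$, and let $w_a=1/(mm_i)$. The goal is to minimize

$$f(x)=\frac1m\sum_{i=1}^m f_i(x)=\sum_{a\in\mathcal I}w_af_a(x),\qquad f_i=\frac1{m_i}\sum_{j=1}^{m_i}f_{i,j}.\tag{1}$$

A function is $\rho$-smooth if its gradient is $\rho$-Lipschitz. We add an index $o$ with $f_o=0$.

**Assumption 1.** *The function $f$ is $\mu$-strongly convex, with minimizer $x^*$. We know $\mu$ and a pseudometric $D$ on $\mathcal I\cup\{o\}$ such that $f_a-f_b$ is $D(a,b)$-smooth for all $a,b$.*

In [1], each $f_a$ is $L_a$-smooth, each $f_i$ is $\mu$-strongly convex, and $\kappa=\max_aL_a/\mu$. This implies Assumption 1 with

$$D(a,o)=L_a,\qquad D(a,b)=L_a+L_b\quad(a\ne b\text{ in }\mathcal I).\tag{2}$$

Write $D(a,Q)=\min_{b\in Q}D(a,b)$. For integers $n\ge0$, define the quantization error (cf. [17]) and the complexity parameter

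$$E(n)=\min_{Q\subseteq\mathcal I,\ |Q|\le n}\ \sum_{a\in\mathcal I}w_aD(a,Q\cup\{o\}),\qquad \Psi=\max_{0\le n<N}(n+1)\sqrt{\frac{E(n)}\mu}.\tag{3}$$

The function $E$ is non-increasing and vanishes for $n\ge N$. Set $\bar L=E(0)$ and $\bar\kappa=\bar L/\mu$. Then $f$ is $\bar L$-smooth and $\Psi\le N\sqrt{\bar\kappa}$. Under (2), we have $\bar\kappa\le\kappa$.

Let $\delta_i$ be a known smoothness constant of $f-f_i$, and let $\delta=\frac1m\sum_i\delta_i$. One can always take $\delta\le2\bar L$, so this places no restriction on heterogeneity.

In one *round*, a client sends a point to the others through the server. Each client returns one vector, and the server sends back their sum. We count rounds and evaluations of component gradients. Computations involving only $D$, such as choosing the sets in (3), are done once and are not counted.

## III. Proposed Algorithm: FedLadder

A local step of `FedTrack` follows a cheap model of $f$, corrected by a full gradient computed at an earlier point. We apply this correction recursively, using models that become progressively cheaper and coarser.

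**Surrogate losses:** Take an optimal set $Q$ in (3), and replace every $f_a$ in (1) by its nearest neighbor in $Q\cup\{o\}$. This gives a *global surrogate* $G_n$ such that $f-G_n$ is $E(n)$-smooth. We take $G_n=f$ for $n\ge N$. One gradient of $G_n$ costs one round and at most $n$ component gradients.

Client $i$ can apply the same construction to $f_i$, using only its own components and the weights $1/m_i$. Call the resulting error $E_i(n)$ and the *local surrogate* $H_{i,n}$. Then $f-H_{i,n}$ is $(\delta_i+E_i(n))$-smooth, and client $i$ evaluates $\nabla H_{i,n}$ without communication. Note that $G_0=H_{i,0}=0$.

A *ladder* is a sequence $F_0=f,F_1,\dots,F_K$ with numbers $\rho_k$ such that $f-F_k$ is $\rho_k$-smooth and $\rho_0=0$. Our ladders begin with global surrogates and end with local surrogates of a single client, the *hub*, which maintains the iterates. They are specified in Sections V-C and V-E.

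**Nested cycle:** Suppose $F_K=0$, and set $\nu_k=\mu+2\max_{l\le k}\rho_l$. Algorithm 1 takes a function $\Phi=F_k+h$, where $h$ is a known multiple of $\|x\|^2$ plus a known affine function. `FedLadder` is the iteration $\bar x_{t+1}=\mathrm{Solve}_0(f,\bar x_t)$, and we call one such iteration a nested cycle.

---

**Algorithm 1** $\mathrm{Solve}_k(\Phi,x_0)$

1. If $k=K$, return the minimizer of the known quadratic $\Phi$.
2. Set $\Phi_0=\Phi$, $p=F_k-F_{k+1}$, $\lambda=2\nu_{k+1}$ and $\sigma_s=4^{s-1}\nu_k/6$. Let $S$ be the least index with $\sigma_S\ge\lambda$.
3. For $s=1,\dots,S$:
   - Set $\Phi_s=\Phi_{s-1}+\frac{\sigma_s}2\|\cdot-x_{s-1}\|^2$ and $u_0=z_0=x_{s-1}$.
   - Define $\mathrm{Step}(y)=\mathrm{Solve}_{k+1}\big(\Phi_s-p+\langle\nabla p(y),\cdot\rangle+\frac\lambda2\|\cdot-y\|^2,\ y\big)$.
   - For $\ell=1,\dots,\ell_s:=\lceil16\sqrt{\lambda/\sigma_s}\rceil$, with $\alpha_\ell=2/(\ell+1)$, compute
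   $$u_\ell=\mathrm{Step}\big((1-\alpha_\ell)u_{\ell-1}+\alpha_\ell z_{\ell-1}\big),\qquad z_\ell=z_{\ell-1}-\frac{\nabla\Phi_s(u_\ell)}{\alpha_\ell\lambda}.$$
   - Set $x_s=\mathrm{Step}(u_{\ell_s})$.
4. Return $x_S$.

---

**Doubling cycle:** The nested cycle loses a constant factor at each level. To avoid this, our second cycle calls each level exactly twice from the level above. Given a ladder, set

$$\lambda_k=128\mu\,4^k,\qquad\gamma_k=\frac1{16}\Big(2^{-k}+\frac{\rho_k}{4^{k+1}\mu}\Big).\tag{4}$$

At the current point $x$, define $\mathcal P_K(v)=v/\lambda_K$ and, for $k=K,\dots,1$,

$$\begin{aligned}\mathcal S_k(u)&=\nabla F_k(x+u)-\nabla F_k(x)+\rho_ku,\\ \mathcal P_{k-1}(v)&=4(1-2\gamma_{k-1})\,\mathcal P_k\big(v-\mathcal S_k(\mathcal P_k(v))\big).\end{aligned}\tag{5}$$

A doubling cycle replaces $x$ by $x-\mathcal P_0(\nabla f(x))$.

`FedLadder+` combines the two cycles, each with its own ladder. From $\bar x_t$, it runs $J=\lceil2000\ln(2\bar\kappa)\rceil$ doubling cycles and obtains a point $y$. If $\|\nabla f(y)\|\le\|\nabla f(\bar x_t)\|/(2\bar\kappa)$, it sets $\bar x_{t+1}=y$. Otherwise it discards $y$ and obtains $\bar x_{t+1}$ by running $\lceil\log_2(2\bar\kappa)\rceil$ nested cycles from $\bar x_t$.

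**Remark 1.** *Weighted nearest-neighbor subsets appear in [16], and gradient-corrected coarse models in multigrid optimization [18]. One level of Algorithm 1 combines the sliding step of [6], the acceleration scheme of [19], and the accumulative regularization of [20]. Its recursive use is in the spirit of [13]. For one fixed matrix, (5) is a scaled Newton–Schulz iteration [21], and it is related to multilevel polynomial preconditioners [22]. Our contributions are the choice of ladder, the proof that (5) tolerates a different indefinite model at every level with a bounded total loss, and the lower bound for every metric.*

## IV. Main Results

All proofs are in Section V. The letter $C$ denotes a universal constant that may change between statements.

**Theorem 1.** *Suppose Assumption 1 holds, and fix integers $N=n_0\ge n_1\ge\dots\ge n_r=0$. With the ladder of Section V-C, `FedLadder` guarantees*

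$$f(\bar x_{T+1})-f(x^*)\le4^{-T}\big(f(\bar x_1)-f(x^*)\big).\tag{6}$$

*Each cycle uses at most $C^r\sqrt{1+\delta/\mu}$ rounds, and its number of component gradients is at most*

$$\sum_{k=1}^rC^k\,n_{k-1}\sqrt{1+E(n_k)/\mu}.\tag{7}$$

**Corollary 1.** *The sizes $n_k$ can be chosen to give either of the following costs per cycle.*

*(i) For any integer $r\ge1$, at most $C^r\sqrt{1+\delta/\mu}$ rounds and $C^rN^{1/r}(N+\Psi)$ gradients. For $r=\lceil\sqrt{\ln 2N}\rceil$, both prefactors are $e^{O(\sqrt{\ln 2N})}=N^{o(1)}$.*

*(ii) If $E(n)\le L(n+1)^{-\beta}$ for all $n$, with $0<\beta<2$, then $O((\ln 2N)^{O(1)}\sqrt{1+\delta/\mu})$ rounds and $O(N+N^{1-\beta/2}\sqrt{L/\mu})$ gradients. The constants depend only on $\beta$.*

To state the sharper bound for `FedLadder+`, let $\psi_j=2^j\sqrt{E(2^j-1)/\mu}$ and

$$\bar\Psi=\Big(\sum_{j\ge0}\psi_j^{2/3}\Big)^{3/2}\le(1+\log_2N)^{3/2}\,\Psi.\tag{8}$$

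**Theorem 2.** *Suppose Assumption 1 holds and each $\nabla f_a$ is differentiable at $x^*$. For $\varepsilon\in(0,1)$, `FedLadder+` reduces $f-f(x^*)$ to an $\varepsilon$-fraction of its initial value using at most*

$$C\sqrt{1+\delta/\mu}\,\ln\frac{2\bar\kappa}\varepsilon+B\ \text{ rounds},\qquad C(N+\bar\Psi)\ln\frac{2\bar\kappa}\varepsilon+B\ \text{ gradients}.\tag{9}$$

*Here $B$ is finite and depends on the instance and on $\bar x_1$, but not on $\varepsilon$. If the components are quadratic, possibly indefinite, then $B=0$.*

The differentiability condition is generic. By Rademacher's theorem, the points where some $\nabla f_a$ is not differentiable form a null set, and its image under the Lipschitz map $\nabla f$ is also null. Hence the condition holds after subtracting $\langle b,x\rangle$ from every component, for almost every $b$.

**Discussion:** Under the assumptions of [1], $E(n)$ is the sum of all but the $n$ largest numbers $w_aL_a$. Suppose the $s$-th largest is proportional to $s^{-3}$. Then $\Psi=\Theta(\sqrt{\bar\kappa})$, and `FedLadder` halves the error with $N^{o(1)}(N+\sqrt{\bar\kappa})$ gradients. The corresponding bounds are $N\kappa$ for `FedTrack`, $N\sqrt{\bar\kappa}$ for Nesterov's method, and $N+\sqrt{N\bar\kappa}$ for two-term sliding with the best split.

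There can also be a gain when all components are convex and equally smooth. In ridge regression with unit feature vectors $\xi_a$, let $D$ be the operator-norm distance between Hessians, so that $D(a,b)\le2\|\xi_a-\xi_b\|$. Suppose the features have intrinsic dimension $q>1/2$, meaning that for each $n$ they are covered by $n$ balls of radius $O(n^{-1/q})$. Corollary 1(ii) then gives $O(N+N^{1-1/(2q)}\sqrt\kappa)$ gradients, in any ambient dimension.

The factor $\sqrt{\delta/\mu}$ in (9) is optimal for the class of algorithms considered in [7]. Our last result shows that the gradient counts are nearly optimal for each individual metric.

**Theorem 3.** *Fix the sizes $m_i$, a pseudometric $D$ and $\mu>0$ with $\Psi\ge2N$. Let $\varepsilon\le\min\{\bar\kappa^{-2},10^{-7}\}$. Suppose a deterministic algorithm makes at most $t$ queries, each returning the value and gradient of one component, and let $d\ge2t+2$. If its output satisfies $f(\hat x)-f(x^*)\le\varepsilon(f(0)-f(x^*))$ for all convex quadratic components obeying Assumption 1, then*

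$$t\ge\frac{\Psi}{23}\ln\frac1\varepsilon.\tag{10}$$

The lower bound allows unlimited communication and assumes no similarity beyond that implied by $D$. Within its range, it matches Corollary 1(ii) up to a constant whenever $E(\lfloor N/2\rfloor)=\Omega(LN^{-\beta})$. It matches Theorem 2 on quadratics whenever $\bar\Psi=O(\Psi)$. For general metrics, the factors in Corollary 1(i) and (8) remain as gaps. With equal weights and equal constants in (2), it recovers the $N\sqrt\kappa$ bound of [8], so no saving over acceleration is possible in that case.

## V. Convergence Analysis

A model whose error is $\rho$-smooth needs to be corrected about $\sqrt{\rho/\mu}$ times per halving of the error. The correction can come from a slightly larger model, so a model of size $n$ contributes about $n\sqrt{E(n)/\mu}$ gradients. Conversely, during any $n$ queries an adversary can hide curvature $E(n)$ in the components far from those queried. We now make both statements precise.

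### A. Preliminaries

The following lemma lets us find a good hub by averaging.

**Lemma 1.** *For every $n$, $\frac1m\sum_iE_i(n)\le2E(n)$.*

*Proof.* Let $Q$ attain (3), and fix a client $i$. Replace each $b\in Q$ by the component $b'$ of client $i$ closest to it. For each component $a$ of this client, $D(a,b')\le D(a,b)+D(b,b')\le2D(a,b)$. Hence $E_i(n)\le\frac2{m_i}\sum_jD((i,j),Q\cup\{o\})$. Averaging over $i$ proves the claim. □

### B. Bounding the Cost of a Nested Cycle

**Lemma 2.** *Suppose $\Phi=F_k+h$ is $\nu_k$-strongly convex, and let $R$ be the distance from $x_0$ to its minimizer. Then $x=\mathrm{Solve}_k(\Phi,x_0)$ satisfies*

$$\|\nabla\Phi(x)\|\le\tfrac12\nu_kR\le\nu_k\|x-x_0\|.\tag{11}$$

*For $k<K$, it makes at most $140\sqrt{\nu_{k+1}/\nu_k}$ calls to $\mathrm{Solve}_{k+1}$.*

*Proof.* By strong convexity, the first inequality in (11) places $x$ within $R/2$ of the minimizer, which gives the second. We prove the first by downward induction on $k$. It is immediate for $k=K$.

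*One step.* The function $p$ is $\nu_{k+1}$-smooth and $\Phi_s$ is convex. Thus the function $\Phi'$ passed to $\mathrm{Solve}_{k+1}$ is $\nu_{k+1}$-strongly convex, and it has the form $F_{k+1}+h'$. Let $x=\mathrm{Step}(y)$ and $g=\nabla\Phi_s(x)$. By the induction hypothesis,

$$\|g+\lambda(x-y)\|=\|\nabla\Phi'(x)+\nabla p(x)-\nabla p(y)\|\le\lambda\|x-y\|.$$

Squaring gives $\langle g,y-x\rangle\ge\|g\|^2/(2\lambda)$. By convexity, for every $u$,

$$\Phi_s(x)\le\Phi_s(u)+\langle g,y-u\rangle-\frac{\|g\|^2}{2\lambda}.\tag{12}$$

*One stage.* Let $x_s^*$ minimize $\Phi_s$. Set $R_s=\|x_{s-1}-x_s^*\|$ and $\Delta_\ell=\Phi_s(u_\ell)-\Phi_s(x_s^*)$. Applying (12) with $u=(1-\alpha_\ell)u_{\ell-1}+\alpha_\ell x_s^*$ yields

$$\Delta_\ell\le(1-\alpha_\ell)\Delta_{\ell-1}+\frac{\alpha_\ell^2\lambda}2\big(\|z_{\ell-1}-x_s^*\|^2-\|z_\ell-x_s^*\|^2\big).$$

Divide by $\alpha_\ell^2$ and sum, using $\alpha_1=1$ and $(1-\alpha_\ell)/\alpha_\ell^2\le1/\alpha_{\ell-1}^2$. We obtain

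$$\Delta_{\ell_s}\le\frac{2\lambda R_s^2}{(\ell_s+1)^2}\le\frac{\sigma_sR_s^2}{128}.$$

Now apply (12) to the last step, with $u=y=u_{\ell_s}$. Since $\Phi_s$ is $\sigma_s$-strongly convex,

$$\|x_s-x_s^*\|\le R_s/8,\qquad\|\nabla\Phi_s(x_s)\|\le\sqrt{\lambda\sigma_s}\,R_s/8.\tag{13}$$

*All stages.* Comparing $\Phi_s$ at $x_s^*$ and $x_{s-1}^*$ shows that $R_s\le\|x_{s-1}-x_{s-1}^*\|$. Hence $R_s\le8^{1-s}R$ and $\|x_s-x_{s-1}\|\le\frac98R_s$, so $\|x_S-x_{s-1}\|\le\frac97\,8^{1-s}R$. Using $\lambda\le\sigma_S$,

$$\|\nabla\Phi(x_S)\|\le\|\nabla\Phi_S(x_S)\|+\sum_{s=1}^S\sigma_s\|x_S-x_{s-1}\|\le\frac{\nu_kR}6\Big(\frac18+\frac{18}7\Big)\le\frac{\nu_kR}2.$$

Finally, $\sqrt{\lambda/\sigma_s}>1/2$ for $s\le S$. Stage $s$ therefore makes $\ell_s+1\le20\sqrt{\lambda/\sigma_s}$ calls. The total is at most $40\sqrt{12\nu_{k+1}/\nu_k}\le140\sqrt{\nu_{k+1}/\nu_k}$. □

A step at level $k$ evaluates $\nabla F_k$ at most twice and $\nabla F_{k+1}$ once, apart from its recursive call. Multiplying the counts in Lemma 2, a nested cycle evaluates $\nabla F_k$, for $k<K$, at most

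$$3\cdot140^{k+1}\sqrt{\nu_{k+1}/\mu}\quad\text{times}.\tag{14}$$

### C. Proof of Theorem 1 and Corollary 1

Apply Lemma 2 with $k=0$ and $R=\|\bar x_t-x^*\|$. By strong convexity,

$$f(\bar x_{t+1})-f(x^*)\le\frac{\|\nabla f(\bar x_{t+1})\|^2}{2\mu}\le\frac{\mu R^2}8\le\frac{f(\bar x_t)-f(x^*)}4.$$

This proves (6). Since $\mu R\le\|\nabla f(\bar x_t)\|$, each nested cycle also halves the gradient norm.

We now choose the ladder. Let $c$ be the largest index with $E(n_c)\le\delta$. For $k\le c$, take $F_k=G_{n_k}$ and $\rho_k=E(n_k)$. Then

$$\nu_k\le2(\mu+E(n_k))\le2(\mu+\delta)\qquad(k\le c).\tag{15}$$

If $c=r$, the ladder is complete and any client can be the hub. Otherwise, let the hub $i$ minimize

$$\sum_{k=c}^r2^{-k-1}\,\frac{\delta_i+E_i(n_k)}{\mu+\delta+2E(n_k)}.$$

By Lemma 1, the average of this sum over clients is at most one, so each of its terms is at most one for the hub. For $c\le k\le r$, append $F_{k+1}=H_{i,n_k}$ with $\rho_{k+1}=\delta_i+E_i(n_k)$. The last model is zero, and

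$$\nu_{k+1}\le2^{k+4}\big(\mu+\max\{\delta,E(n_k)\}\big)\qquad(c\le k\le r).\tag{16}$$

Only the models $F_k$ with $k\le\min\{c,r-1\}$ require communication. For these, (15) and (16) give $\nu_{k+1}\le2^{k+4}(\mu+\delta)$. Summing (14) proves the bound on rounds.

Each index $k<r$ contributes at most two models of size $n_k$. We have $\delta<E(n_{k+1})$ whenever $k\ge c$. Thus (14)–(16) show that each of these models is evaluated at most $C^{k+1}\sqrt{1+E(n_{k+1})/\mu}$ times. This proves (7).

For Corollary 1(i), take $n_k=\lceil(N+1)^{1-k/r}\rceil-1$. Then $n_{k-1}\le(N+1)^{1/r}(n_k+1)$. The $k$-th term of (7) is at most $C^k(N+(N+1)^{1/r}\Psi)$, and summing gives the claim.

For Corollary 1(ii), fix $\zeta\in(1,2/\beta)$. Take $b_k=2^{\zeta^k-1}$ and $n_k=\lceil(N+1)/b_k\rceil-1$, and let $r$ be the first index with $n_r=0$. The $k$-th term of (7) is at most

$$C^k\,\frac{b_k^{\beta/2}}{b_{k-1}}\Big(N+1+(N+1)^{1-\beta/2}\sqrt{L/\mu}\Big).$$

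Since $\log_2(b_k^{\beta/2}/b_{k-1})\le1-(1-\beta\zeta/2)\zeta^{k-1}$, the prefactors have a bounded sum. Moreover, $r\le1+\log_\zeta(1+\log_2(N+1))$, so $C^r$ is polylogarithmic in $N$. □

### D. Bounding the Error of a Doubling Cycle

We first study the linearization of (5). In matrix inequalities, scalars stand for multiples of the identity.

**Lemma 3.** *Let $A,S_1,\dots,S_K$ be symmetric matrices with $\mu\preceq A\preceq4^K\mu$ and $A\preceq S_k\preceq A+2\rho_k$. Suppose $\sum_{k=1}^K4^{-k}\rho_k\le4\mu$. With the parameters (4), define $P_K=I/\lambda_K$ and*

$$P_{k-1}=4(1-2\gamma_{k-1})(P_k-P_kS_kP_k).$$

*Then $P_0$ is positive definite and $A\preceq P_0^{-1}\preceq400A$.*

*Proof.* From (4), we have $\sum_{k=0}^K\gamma_k\le3/16$ and $2\rho_k\le\gamma_k\lambda_k$. We show by downward induction that $P_k\succ0$ and that $M_k=P_k^{-1}$ satisfies

$$M_k\succeq\lambda_k,\qquad A\preceq(1-2\gamma_k)M_k.\tag{17}$$

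Both hold for $k=K$. Suppose they hold for some $k\ge1$. Then $S_k\preceq(1-\gamma_k)M_k$, so $X=P_k^{1/2}S_kP_k^{1/2}$ has its spectrum in $[0,1-\gamma_k]$. On this interval,

$$\max\{1,4\xi\}\le\frac1{1-\xi}\le1+\xi+\frac{\xi^2}{\gamma_k}.$$

Therefore $Y=(P_k-P_kS_kP_k)^{-1}=M_k^{1/2}(I-X)^{-1}M_k^{1/2}$ satisfies

$$Y\succeq M_k,\qquad Y\succeq4S_k\succeq4A,\qquad Y\preceq M_k+S_k+\frac{S_kP_kS_k}{\gamma_k}.\tag{18}$$

Since $M_{k-1}=Y/(4(1-2\gamma_{k-1}))$, the first two bounds give (17) for $k-1$.

For the upper bound, write $S_k=A+Z$ with $0\preceq Z\preceq2\rho_k$. By (17), $AP_kA\preceq A$ and $ZP_kZ\preceq4\rho_k^2/\lambda_k\le2\gamma_k\rho_k$. Hence

$$S_kP_kS_k\preceq2AP_kA+2ZP_kZ\preceq2A+4\gamma_k\rho_k.$$

Substituting in (18) gives $Y\preceq M_k+(3/\gamma_k)A+6\rho_k$. Note that the model error $\rho_k$ is not multiplied by $1/\gamma_k$. We unroll this recursion, using $\prod_k(1-2\gamma_k)\ge1/2$ and $3/\gamma_k\le48\cdot2^k$:

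$$M_0\preceq2\Big(4^{-K}\lambda_K+\sum_{k=1}^K4^{-k}\big(48\cdot2^kA+6\rho_k\big)\Big)\preceq96A+304\mu\preceq400A.$$

The lower bound on $M_0$ follows from (17). □

### E. Proof of Theorem 2

*The ladder.* The nested cycles may use any ladder from Section V-C. For the doubling cycles, let $K\ge0$ be the least integer with $4^K\mu\ge\bar L$. Define $\tau_j=2^{-j}\psi_j^{2/3}\bar\Psi^{1/3}$. By (8),

$$\sum_j2^j\tau_j=\bar\Psi,\qquad\sum_{j:\,\tau_j>0}\frac{E(2^j-1)}{\tau_j^2}=\mu.$$

For $1\le k\le K$, let $j(k)$ be the least $j\ge0$ with $\tau_j\le2^k$, and set $n_k=2^{j(k)}-1$. The levels with $j(k)=j$ satisfy $2^k\ge\tau_j$, and also $2^k<\tau_{j-1}$ if $j\ge1$. Summing a geometric series for each $j$ gives

$$\sum_{k=1}^K4^{-k}E(n_k)\le\frac{4\mu}3,\qquad\sum_{k=1}^K2^kn_k\le\sum_{j\ge1}2^j\cdot2\tau_{j-1}=4\bar\Psi.\tag{19}$$

If $4^k\mu\le\delta$, take $F_k=G_{n_k}$ and $\rho_k=E(n_k)$. Otherwise take $F_k=H_{i,n_k}$ and $\rho_k=\delta_i+E_i(n_k)$. Choose the hub $i$ to minimize $\sum_k4^{-k}\rho_k$. Over the local levels, $\sum_k4^{-k}\delta\le4\mu/3$. Averaging over clients with Lemma 1 and (19) therefore gives $\sum_k4^{-k}\rho_k\le4\mu$.

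*The cost.* A doubling cycle applies $\mathcal S_k$ exactly $2^{k-1}$ times, with two gradients of $F_k$ each time. Including $\nabla f(x)$, it uses at most $1+2\sqrt{\delta/\mu}$ rounds and $N+4\bar\Psi$ component gradients.

*The contraction.* Let $A=\nabla^2f(x^*)$ and $S_k=\nabla^2F_k(x^*)+\rho_kI$. These matrices are symmetric. Because $f-F_k$ is $\rho_k$-smooth, they satisfy the hypotheses of Lemma 3.

As a function of $(x,u)$, the map $\mathcal S_k$ vanishes at $(x^*,0)$ and has derivative $(\dot x,\dot u)\mapsto S_k\dot u$ there. By induction and the chain rule, $\mathcal P_k$ vanishes at $(x,v)=(x^*,0)$ and has derivative $(\dot x,\dot v)\mapsto P_k\dot v$. The doubling cycle thus fixes $x^*$ and has derivative $I-P_0A$ at that point.

By Lemma 3, this derivative has operator norm at most $1-1/400$ with respect to $\|v\|_A=\sqrt{v^\top Av}$. Hence, on some $\|\cdot\|_A$-ball $U$ around $x^*$, each doubling cycle multiplies $\|x-x^*\|_A$ by at most $1-1/800$. For quadratic components the cycle is affine, and we may take $U=\mathbb R^d$. If $\bar x_t\in U$, the trial point satisfies

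$$\|\nabla f(y)\|\le\bar\kappa^{3/2}e^{-J/800}\|\nabla f(\bar x_t)\|\le\frac{\|\nabla f(\bar x_t)\|}{2\bar\kappa},$$

and is accepted.

Every iteration divides the gradient norm by at least $2\bar\kappa$, whether or not its trial point is accepted. So $\bar x_t\to x^*$, and only finitely many trials are rejected. None is rejected for quadratics. Let $B$ bound the total cost of the nested cycles. For $T\ge1$,

$$f(\bar x_{T+1})-f(x^*)\le\bar\kappa(2\bar\kappa)^{-2T}\big(f(\bar x_1)-f(x^*)\big)\le(2\bar\kappa)^{-T}\big(f(\bar x_1)-f(x^*)\big).$$

Thus $T=\lceil\ln(1/\varepsilon)/\ln(2\bar\kappa)\rceil$ iterations suffice. They contain $O(\ln(2\bar\kappa/\varepsilon))$ doubling cycles and gradient tests, which proves (9). □

### F. Proof of Theorem 3

We use Nesterov's quadratic chain [4] with a boundary term as in [9], and reveal it in phases as in [8]. The weight of each link is the distance to the recently queried components, a classical device in lower bounds for quadrature [23].

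Let $n$ attain the maximum in (3), and write $E=E(n)$. Since $\Psi\ge2N$, we have $\bar L\ge E\ge4\mu$. Define $\theta>0$ by $2\cosh\theta-2=8\mu/E$, so that $\theta\le\sqrt{8\mu/E}\le\sqrt2$. Let $S=\lceil t/(n+1)\rceil+1$. Append dummy queries at the output $\hat x$ until there are $S$ phases of $n+1$ queries each.

*The instance.* Let $Q_s$ be the set of components in the first $n$ queries of phase $s$. When the last query of that phase arrives, choose a unit vector $v_s$ orthogonal to $v_1,\dots,v_{s-1}$ and to all query points so far, including the current one. This is possible because $d\ge2t+2$. At the same time, fix

$$c_{a,s}=\frac{E\cdot D(a,Q_s\cup\{o\})}{\sum_{b\in\mathcal I}w_bD(b,Q_s\cup\{o\})},\qquad a\in\mathcal I\cup\{o\}.$$

The denominator is at least $E$ by (3). Hence $|c_{a,s}-c_{b,s}|\le D(a,b)$. Also, $\sum_aw_ac_{a,s}=E$, and $c_{a,s}=0$ for $a\in Q_s\cup\{o\}$.

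Put $\mu_a=\mu D(a,o)/\bar L$, $y_0=1$ and $y_s=\langle v_s,x\rangle$. Define

$$f_a(x)=\frac{\mu_a}2\|x\|^2+\frac1{16}\sum_{s=1}^Sc_{a,s}(y_s-y_{s-1})^2+\frac{c_{a,S}}{16}(1-e^{-\theta})y_S^2.\tag{20}$$

We call the $s$-th summand link $s$.

*Consistency.* Answer each query using the first term of (20) and the links fixed so far. At a query point of phase $s$, we have $y_s=\dots=y_S=0$. The links after $s$ and the boundary term thus contribute neither value nor gradient. Link $s$ has zero weight in the first $n$ queries of the phase, and is fixed before the last one is answered. All answers therefore agree with (20).

*Assumption 1.* With all weights $c_{a,s}$ equal to one, the last two terms of (20) have a Hessian of norm at most $1/2$. Each square has a positive semidefinite Hessian, so these terms contribute at most $D(a,b)/2$ to the smoothness of $f_a-f_b$. The first term contributes $|\mu_a-\mu_b|\le D(a,b)/4$. This also covers $b=o$. Finally, $\sum_aw_a\mu_a=\mu$, so $f$ is $\mu$-strongly convex.

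If $D(a,o)\ge2\mu$ for all $a\in\mathcal I$, we may instead take $\mu_a=\mu$ on $\mathcal I$. Every local loss is then $\mu$-strongly convex, as in [1].

*The error.* The minimizer of $f$ lies in the span of the $v_s$. With the convention $y_{S+1}=e^{-\theta}y_S$, it solves

$$\frac E8(2y_s-y_{s-1}-y_{s+1})+\mu y_s=0,\qquad1\le s\le S.$$

Hence $\langle v_s,x^*\rangle=e^{-\theta s}$. Since $v_S\perp\hat x$,

$$f(\hat x)-f(x^*)\ge\frac\mu2e^{-2\theta S},\qquad f(0)-f(x^*)\le f(0)=\frac E{16}.$$

The accuracy requirement, together with $E\le\bar L$ and $\varepsilon\le\bar\kappa^{-2}$, gives $2\theta S\ge\ln8+\frac12\ln(1/\varepsilon)$. Using $S\le t/(n+1)+2$ and $\varepsilon\le10^{-7}$,

$$\frac{2\theta t}{n+1}\ge\frac12\ln\frac1\varepsilon+\ln8-4\sqrt2\ge\frac14\ln\frac1\varepsilon.$$

Now (10) follows from $\theta\le\sqrt{8\mu/E}$ and $8\sqrt8<23$. □

## VI. Conclusion

We showed that, for ill-conditioned problems, the deterministic gradient complexity of federated finite-sum minimization is governed by the quantization error of the components. `FedLadder` attains it up to a subpolynomial factor for every metric, and up to a constant when this error decays as $n^{-\beta}$ with $0<\beta<2$. `FedLadder+` attains it up to a polylogarithmic factor with order-optimal communication, globally for quadratics and asymptotically for generic smooth losses. Whether the remaining factors can be removed, and whether the metric can be learned during training, are open questions.
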